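# The Exact Regret of Certifying an ε-Best Decision Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner treats patients with observed covariates and must stop with a treatment rule that is within ε of the best one with probability $1-\delta$. We determine the cumulative regret that this requires, including the leading constant. The decision problem for a single patient is general: it may be a $K$-armed bandit, a linear bandit or a tabular Markov decision process. The map $f$ from covariates to response models lies in a known class of $N$ functions. Under compactness and gap assumptions, the regret is

$$\frac{1+o(1)}{\varepsilon}\ \inf_{0<\theta<1}\Big(\frac{\log N}{\theta}+\frac{\log(1/\delta)}{1-\theta}\Big)\,\mathbb E\big[G_\theta(f(X))\big],$$

where $G_\theta$ is the limit of the rescaled decision-estimation coefficient for a divergence of order $\theta$. One algorithm meets this bound for every class and every instance. Conversely, over a wide range of $(\varepsilon,\delta,N)$, every population admits a class on which no policy with sample size $N^{o(1)}$ does better. The decision-estimation coefficient thus has an exact operational meaning. For $K$ Gaussian arms the constant at both ends of the range is $(K-1)\sigma^2/2$, however large the gaps are, and an optimal policy must explore by inverse gap weighting.

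## 1 Introduction

Fixed-confidence identification is usually judged by the number of samples it uses. Yang, Tan and Jin [26] and Jin, Yang and Tan [18] judge it by the cumulative regret incurred before stopping. For $K$ arms in an exponential family, with arm 1 the best, [18] certifies an ε-best arm with regret

$$(1+o(1))\sum_{a\ne1}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_1+\varepsilon)}\,\log(1/\delta). \tag{1}$$

This is optimal among policies that return the best arm with probability tending to one. The constant in (1) stays bounded as $\varepsilon\downarrow0$, so an arm that is clearly worse is cheap to dismiss.

**Personalized Treatment.** Formula (1) concerns one recommendation for everybody. If the recommendation may depend on covariates, the trial must also exclude that an apparently inferior treatment is much better for a small subgroup. There can be very many candidate subgroups, and their number can matter more than $\delta$. We ask how much regret such a certificate requires and how exploration should be allocated to obtain it.

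Our contributions are as follows.

1. In Section 4.2 we prove the lower bound displayed in the abstract. Its constant is computed from the decision problem of a single patient. It covers the regimes in which $\log(1/\delta)$ dominates, $\log N$ dominates, or the two are comparable.
2. We show that $G_\theta$ is the limit of the rescaled decision-estimation coefficient (DEC) of [12], and we compute it for exponential families. In Section 4.3 we show that inverse gap weighting is necessary for Gaussian arms. In Section 4.4 we show that the same law governs an ordinary stratified trial as $\delta\downarrow0$.
3. In Section 5 we propose `Explore+Certify`. It has a regret bound for all $(\varepsilon,\delta,N)$, and this bound matches the lower bound without knowledge of the instance.

## 2 Related Work

**Best Arm Identification.** The closest works are [26, 18]. We take from them the objective and the insight that an optimal policy makes many free pulls of the best arm. Exact sample complexities as $\delta\downarrow0$ are given in [15], in [6] for several correct answers, and in [7] for general models. With contexts, Li et al. [21] study instance-dependent PAC sample complexity, and Krishnamurthy et al. [19] study the trade-off between simple and cumulative regret. Neither determines leading constants.

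**Regret Minimization.** One general theory fixes the model class and lets the horizon grow [20, 16, 8]. Its constant is exact, but it is a program over the whole class, and the size of the class does not appear; see [25] for a non-asymptotic treatment. A second theory bounds minimax regret through the DEC [12, 11, 5]. It accounts for the size of the class, but its upper and lower bounds differ by constant factors and, in general, by factors depending on $\log N$. To our knowledge, the DEC has not previously been shown to give the exact leading constant of a general learning problem.

**Contextual Bandits.** Inverse gap weighting is due to Abe and Long [1], and it attains the minimax rate for general classes [13, 24]. Lower bounds in terms of $\log N$ appear in [2]. That large gaps need not help in a rich class was observed in [13] and studied in [14]. We determine the exact cost of this effect for identification, for every population.

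**Techniques.** The trade-off in $\theta$ is Hoeffding's [17]. The tilting in our lower bound follows the sphere-packing argument [23], and restarting after an inconclusive test resembles erasure decoding [9]. Our sampling rule follows the estimation-to-decisions principle [12], and its analysis uses an information chain rule as in [22].

## 3 Problem Definition

There are $K$ arms and a set $\mathcal M$ of *models*. Under model $m$, arm $a$ produces an observation with law $P_{m,a}$ and has mean reward $\mu_m(a)\in[0,1]$. The best arm is $a_m$, and the gaps are $\Delta_m(a)=\mu_m(a_m)-\mu_m(a)$.

An *instance* is a measurable map $f$ from a context space to $\mathcal M$. A *problem* consists of a context law and a finite class $\mathcal F$ of instances, both known to the learner. In round $t$ the learner sees an independent context $X_t$, selects $A_t$, and observes $Y_t\sim P_{f(X_t),A_t}$ for an unknown $f\in\mathcal F$.

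At a stopping time $\tau$ the learner returns a *rule* $\hat\pi$, which maps contexts to distributions over arms. Define

$$\Delta_f(\pi)=\mathbb E_X\sum_a\pi(a|X)\Delta_{f(X)}(a),\qquad R_f(\tau)=\sum_{t\le\tau}\Delta_{f(X_t)}(A_t).$$

**Definition 3.1.** A policy is **$(\varepsilon,\delta)$-PAC** if $\mathbb P_f(\tau<\infty)=1$ and $\mathbb P_f(\Delta_f(\hat\pi)>\varepsilon)\le\delta$ for every $f\in\mathcal F$.

**Definition 3.2.** The **profile** $\Pi_f$ of an instance is the law of $f(X)$ on $\mathcal M$.

The profile describes the population. It records how common each response model is.

## 4 Lower Bounds

We first state the assumptions and the main lower bound. We then interpret its constant, derive the allocation that it forces, and treat stratified trials.

### 4.1 Models and Divergences

For laws with densities $p,q$ and $0<\theta<1$, let

$$D_\theta(P,Q)=\frac{1-\int p^{1-\theta}q^{\theta}}{\theta(1-\theta)},\qquad h^2(P,Q)=1-\int\sqrt{pq}.$$

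The limits at the endpoints are $D_0(P,Q)=\mathrm{KL}(P\|Q)$ and $D_1(P,Q)=\mathrm{KL}(Q\|P)$. Write $D_\theta(m,m';a)=D_\theta(P_{m,a},P_{m',a})$ and $h^2(m,m')=\sum_ah^2(P_{m,a},P_{m',a})$. The same notation applies to a distribution $\rho$ on $\mathcal M$, through the mixtures $P_{\rho,a}=\int P_{m,a}\,\rho(dm)$.

**Assumption 4.1.**

- (a) The laws have positive densities with respect to a common measure, and $B=\sup_{m,m',a}\int p_{m',a}^4/p_{m,a}^3<\infty$.
- (b) $(\mathcal M,h)$ is a compact metric space, and each $\mu_m(a)$ is continuous in $m$.
- (c) Every model has a unique best arm.

The assumption is in force throughout. By compactness, all positive gaps are at least some $\Delta_0>0$. Subject to (c), examples include compact families of Gaussian bandits, Gaussian linear bandits, and Bernoulli bandits with means in $(0,1)$. They also include compact families of episodic tabular Markov decision processes with such rewards and positive transition probabilities. There an arm is a deterministic strategy and an observation is a trajectory.

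**Frequently Used Notations.** The number $N\ge2$ is an upper bound on $|\mathcal F|$, and

$$L=\log(1/\delta),\qquad S=\log N+L,\qquad S_\theta=\frac{\log N}{\theta}+\frac{L}{1-\theta}.$$

Note that $\min_\theta S_\theta=(\sqrt{\log N}+\sqrt L)^2$. In asymptotic statements, $\mathcal M$ and the profile are fixed.

### 4.2 Lower Bound on Regret

Let $\mathrm{Alt}(m)=\{m'\in\mathcal M:P_{m',a_m}=P_{m,a_m},\ a_{m'}\ne a_m\}$, and define

$$G_\theta(m)=\min_{n\ge0}\Big\{\sum_an_a\Delta_m(a):\ \sum_an_aD_\theta(m,m';a)\ge\Delta_{m'}(a_m)\ \ \forall m'\in\mathrm{Alt}(m)\Big\}. \tag{2}$$

For a profile $\Pi$, put $G_\theta(\Pi)=\int G_\theta\,d\Pi$ and

$$\mathcal C(\Pi)=\frac1\varepsilon\inf_{0<\theta<1}S_\theta\,G_\theta(\Pi). \tag{3}$$

Call $\Pi$ *nondegenerate* if $G_0(\Pi)>0$. Otherwise $\mathcal C(\Pi)=0$.

**Definition 4.2.** A sequence of triples $(\varepsilon,\delta,N)$ is **admissible** if $\delta\to0$, the ratio $(\log N)/L$ converges in $[0,\infty]$, and

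$$\log(L/\varepsilon)=o(\log N),\qquad \log N=o(L/\varepsilon).$$

For example, $\varepsilon$ may be fixed with $\log N\sim\sqrt L$. Alternatively $\varepsilon\to0$ and $\log N\sim\varepsilon^{-1/2}$, with $\delta\to0$ arbitrarily slowly.

**Theorem 4.3.** *For every nondegenerate profile $\Pi$ there is $\varepsilon_0>0$ with the following property. Fix $\eta>0$ and an admissible sequence with $\varepsilon\le\varepsilon_0$. There are problems with $|\mathcal F|\le N$, and instances $f\in\mathcal F$ of profile $\Pi$, such that all $(\varepsilon,\delta)$-PAC policies with $\mathbb E_f[\tau]\le N^{o(1)}$ satisfy*

$$\liminf\frac{\mathbb E_f[R_f(\tau)]}{\mathcal C(\Pi)}\ge1-\eta .$$

The policy may be tailored to $f$. The proof is in Appendix B.1. Its main difficulty is that a policy can steer its exploration toward whichever hypotheses currently look plausible. We show that, whatever the policy does, the plausible hypotheses form a half-space in a space of dimension $N^{o(1)}$. Uniform convergence over half-spaces then removes the adaptivity.

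**On the Characteristic $G_\theta$.** Without contexts, every alternative with $\Delta_{m'}(a_m)>\varepsilon$ must be refuted by the same amount of evidence, which leads to (1). With contexts, an advantage $s$ can be confined to a subgroup of mass about $\varepsilon/s$. The evidence per unit of population must then be proportional to $s$. This is the constraint in (2).

**Proposition 4.4 (Closed forms).**

*(a) Let $\mathcal M$ consist of the exponential-family bandits with means in a compact interval $I$ whose best arm leads by at least $\Delta_0$. If $m$ has means $\mu_a$, best mean $\mu_*$ and gaps $\Delta_a$, then*

$$G_\theta(m)=\sum_{a\ne a_m}\ \max_{s\ge\Delta_0,\ \mu_*+s\in I}\ \frac{s\,\Delta_a}{D_\theta(\mu_a,\mu_*+s)},$$

*where laws are denoted by their means and an empty maximum is zero.*

*(b) For Gaussian arms with variance $\sigma^2$, $I=[0,1]$ and $\mu_*\le1/2$,*

$$G_0(m)=G_1(m)=\frac{(K-1)\sigma^2}{2},\qquad\text{attained by }n_a=\frac{\sigma^2}{2\Delta_a}.$$

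*If $\sigma\ge1$, then $G_0(m)\le G_\theta(m)\le\frac{16}{15}G_0(m)$ for all $\theta$.*

*(c) For Gaussian linear bandits with nonzero feature vectors in $\mathbb R^d$, we have $G_0(m)=G_1(m)\le(d-1)\sigma^2/2$ for any number of arms.*

At $\theta=0$, part (a) takes each summand of (1) at tolerance $s$, multiplies it by $s$, and maximizes over $s$.

The DEC at reference model $m$, for the divergence $D_\theta$, is

$$\mathrm{dec}^\theta_\gamma(m)=\min_{q}\max_{m'\in\mathcal M}\sum_aq_a\big[\Delta_{m'}(a)-\gamma D_\theta(m,m';a)\big],$$

where $q$ ranges over distributions on arms. The case $\theta=1/2$ is the Hellinger DEC of [12] with parameter $2\gamma$.

**Proposition 4.5.** *For all $m$ and $\theta\in[0,1]$, we have $G_\theta(m)=\lim_{\gamma\to\infty}\gamma\,\mathrm{dec}^\theta_\gamma(m)$.*

Both propositions are proved in Appendix D.

### 4.3 Lower Bound on the Allocation

**Corollary 4.6.** *Let $\Pi$ be supported on models as in Proposition 4.4(b). Fix finitely many pairs $(E,a)$, where $E$ is a Borel set of models with $\Pi(E)>0$ on which arm $a$ is suboptimal. For small enough $\varepsilon_0$, the problems in Theorem 4.3 can be chosen so that the following also holds. For each pair, the expected regret from pulling $a$ when $f(X_t)\in E$ is at least*

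$$(1-\eta-o(1))\ \Pi(E)\,\frac{\sigma^2(\sqrt{\log N}+\sqrt L)^2}{2\varepsilon}.$$

Suppose that one of $\log N$ and $L$ dominates the other. Summed over a partition of the suboptimal model–arm pairs, these shares add up to $\mathcal C(\Pi)$ to first order. An optimal policy therefore spends the same regret per unit of population on every inferior arm. That is, it pulls arm $a$ at a rate proportional to $1/\Delta_a$. Without contexts the optimal rate is proportional to $1/(\Delta_a+\varepsilon)^2$.

### 4.4 On Stratified Trials

The next result is in the regime of [18], where only $\delta$ varies. It does not restrict the sample size.

**Theorem 4.7.** *Let the context take finitely many values, each with probability at most $\omega$. Let $f$ have a nondegenerate profile, and let $\varepsilon+\omega\le\varepsilon_0$. There is a finite class $\mathcal F_0\ni f$ such that every family of policies that is $(\varepsilon,\delta)$-PAC on $\mathcal F_0$ satisfies*

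$$\liminf_{\delta\downarrow0}\frac{\mathbb E_f[R_f(\tau)]}{\log(1/\delta)}\ge\frac{G_0(\Pi_f)}{\varepsilon+\omega}.$$

In particular, the bound applies to any policy that assumes no relation between the strata.

## 5 The Proposed Algorithm: `Explore+Certify`

### 5.1 High Level Overview

If $f$ were known, we would explore at the rates (2) and test $f$ against each rival. When $\log N$ is comparable to $L$, however, learning $f$ to accuracy $\varepsilon$ can cost as much as the test. Learning and testing must then share their samples. Three ideas make this possible.

**Exploring against the posterior.** Where the posterior is concentrated, we use the rates (2) of a nearby model. The error of our current rule under *any* instance is then bounded by the information collected against that instance.

**Free pulls.** We divide the exploration rates by a large constant $\gamma$ and give the remaining probability to the leading arm. This lengthens the trial at negligible regret. Contexts where the posterior is not concentrated are explored at full rate, so they affect only a small fraction of the error budget $\varepsilon$.

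**A test valid for every prior.** The final test controls the error under every instance, whichever prior is used. It accepts with high probability on average over that prior. A minimax argument gives a random prior for which it does so under every instance.

### 5.2 The Proposed Algorithm

The algorithm has a precision parameter $c\in(0,1/2]$. Define the regularized program

$$G_{\theta,c}(m)=\min_{n\ge0}\Big\{\sum_an_a(\Delta_m(a)+c):\ \sum_an_aD_\theta(m,m';a)\ge\Delta_{m'}(a_m)\ \ \forall m'\in\mathcal M\Big\}, \tag{4}$$

and let $n(m)$ be a minimizer. The constants $\alpha,\zeta,\gamma$ depend only on $(\mathcal M,c)$ and are specified in Appendix C. Put

$$\hat G_\theta=G_{\theta,c}+(K+2)c,\qquad S'_\theta=\frac{\log(N/\alpha)}{\theta}+\frac{\log(2/\delta)}{1-\theta}.$$

**Algorithm 1** `Explore+Certify`

1. Pull uniformly random arms for $t_0=\lceil K\log(N/\alpha^2)/(\zeta\alpha)\rceil$ rounds. Let $\hat f$ maximize the likelihood over $\mathcal F$.
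2. Choose $\theta\in(0,1)$ minimizing $S'_\theta\hat G_\theta(\Pi_{\hat f})$, and set $T=\lceil(1+c)\gamma S'_\theta/\varepsilon\rceil$.
3. Start an *attempt* by drawing a prior $w$ on $\mathcal F$ from the distribution in Lemma C.2. The attempt uses only its own observations.
4. For $t=1,\dots,T$, define the following for each context $x$, then observe $X_t$ and pull $A_t\sim q_t(\cdot|X_t)$.
   - Let $\rho=\rho_t(x)$ be the posterior law of $f(x)$. Let $\hat m$ minimize $h(m,\rho)$ over the support of $\rho$. The *leader* is $b_t(x)=a_{\hat m}$.
   - Call $x$ *settled* if $d(\rho):=\int h^2(m,\rho)\,\rho(dm)\le\zeta$.
   - If $x$ is settled, let $q_t(a|x)=(n_a(\hat m)+c)/\gamma$ for $a\ne b_t(x)$, and give the remaining probability to $b_t(x)$. Otherwise let $q_t(a|x)=1/K$.
5. Let $\hat\pi(a|x)=\frac1T\sum_t\mathbb 1\{b_t(x)=a\}$. For $g\in\mathcal F$, compute
$$\ell_g=\prod_{t\le T}\frac{p_{g(X_t),A_t}(Y_t)}{p_{\rho_t(X_t),A_t}(Y_t)},\qquad J_g=\theta(1-\theta)\sum_{t\le T}\mathbb E_X\sum_aq_t(a|X)\,D_\theta(\rho_t(X),g(X);a).$$
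6. If $\ell_g^{\theta-1}e^{J_g}\ge2/\delta$ for every $g$ with $\Delta_g(\hat\pi)>\varepsilon$, *accept* and return $\hat\pi$. Otherwise go to Step 3.

### 5.3 Main Results

**Theorem 5.1.** *There is $A=A(\mathcal M,c)$ such that the following holds for all $\varepsilon,\delta\in(0,1)$ and every problem with $|\mathcal F|\le N$. `Explore+Certify` is $(\varepsilon,\delta)$-PAC, and for every $f\in\mathcal F$,*

$$\mathbb E_f[R_f(\tau)]\le\frac{(1+c)^6}{\varepsilon}\inf_{0<\theta<1}\Big(\frac{\log(AN)}{\theta}+\frac{\log(2/\delta)}{1-\theta}\Big)\hat G_\theta(\Pi_f)+A\log N,\qquad \mathbb E_f[\tau]\le\frac{AS}{\varepsilon}.$$

**Corollary 5.2.** *Along an admissible sequence, let $c\to0$ slowly enough. Then $\mathbb E_f[\tau]\le N^{o(1)}$, and for every nondegenerate $\Pi$,*

$$\mathbb E_f[R_f(\tau)]\le(1+o(1))\,\mathcal C(\Pi)$$

*uniformly over problems with $|\mathcal F|\le N$ and instances of profile $\Pi$. If instead the problem and $\varepsilon$ are fixed, and $c\to0$ slowly as $\delta\downarrow0$, then $\limsup\mathbb E_f[R_f(\tau)]/L\le G_0(\Pi_f)/\varepsilon$.*

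The proofs are in Appendix C. We draw three conclusions.

1. By Theorem 4.3 and Corollary 5.2, $\mathcal C(\Pi)$ is the exact first-order regret for a population $\Pi$, in the worst case over classes of size $N$. By Proposition 4.5, its constant is the limiting DEC.
2. In the Gaussian case of Proposition 4.4(b), this regret is
$$(1+o(1))\,\frac{(K-1)\sigma^2}{2\varepsilon}\log\frac N\delta$$
when one of $\log N$ and $L$ dominates. In between, for $\sigma\ge1$, it is within a factor $16/15$ of $(K-1)\sigma^2(\sqrt{\log N}+\sqrt L)^2/(2\varepsilon)$.
3. For a stratified trial with any finite class containing $\mathcal F_0$, the optimal coefficient of $\log(1/\delta)$ lies between $G_0(\Pi_f)/(\varepsilon+\omega)$ and $G_0(\Pi_f)/\varepsilon$.

## 6 Conclusion and Future Work

With covariates, the regret of certification is governed by the DEC, with an exact constant. The price of confidence is measured by one Kullback–Leibler divergence and the price of the class by the reverse one. The divergences $D_\theta$ interpolate between them.

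The result has limits. It assumes a uniform gap, a finite class and a known context law. The lower bound concerns the hardest class of a given size, and a particular class can be much cheaper, as (1) shows. We do not prove a lower bound when $\log N$ is of order $L/\varepsilon$ or larger. Finally, the algorithm enumerates $\mathcal F$ and obtains its prior from an existence argument. An efficient algorithm with the same constant remains open.

## A Useful Inequalities and Equalities

**Lemma A.1.** *Let $P,Q,P'$ be mixtures of the laws of one arm, and let $\theta\in[0,1]$. Then*

$$D_\theta(P,Q)\ge2h^2(P,Q),\qquad |D_\theta(P,P')-D_\theta(Q,P')|\le12\sqrt B\,h(P,Q).$$

*Moreover, $D_\theta(m,m';a)$ is jointly continuous in $(\theta,m,m')$.*

*Proof.* The map $(p,q)\mapsto p^4/q^3$ is convex, so Assumption 4.1(a) extends to mixtures. Hence $\theta\mapsto1-\int p^{1-\theta}q^\theta$ is smooth on a neighbourhood of $[0,1]$. It is concave and vanishes at $0$ and $1$. This gives continuity in $\theta$, so it suffices to treat $0<\theta<1$. Concavity also bounds this function below by $2\min(\theta,1-\theta)h^2$, which gives the first inequality.

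Write $D_\theta(P,P')=\int p'F(p/p')$, where $F(1)=0$ and $F'(x)=(1-x^{-\theta})/\theta$. Since $|F'(x)|\le x+1/x$, the difference to be bounded is at most $\int|p-q|\varphi$, with $\varphi=p/p'+p'/p+q/p'+p'/q$. By Cauchy–Schwarz, $\int p_1(p_2/p_3)^2\le B$ for any three mixtures. Therefore

$$\int|p-q|\varphi\le\sqrt{2h^2(P,Q)}\,\Big(\int2(p+q)\varphi^2\Big)^{1/2}\le\sqrt{128B}\,h(P,Q).$$

The identity $D_\theta(P,Q)=D_{1-\theta}(Q,P)$ gives the same bound in the second argument. Joint continuity follows. □

The sets $\{m:a_m=a\}$ are compact and disjoint. Hence there is $d_0>0$ such that

$$\sum_aD_\theta(m,m';a)\ge d_0\quad\text{for all }\theta,\text{ whenever }a_m\ne a_{m'}. \tag{5}$$

Put $G_{\max}=2K/d_0$ and $G_{\theta,0}=G_\theta$.

**Lemma A.2.** *Let $c\in[0,1]$.*

*(a) $G_{\theta,c}(m)$ is the maximum of $\int\Delta_{m'}(a_m)\,\lambda(dm')$ over measures $\lambda$ on $\{m':a_{m'}\ne a_m\}$ that satisfy*

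$$\int D_\theta(m,m';a)\,\lambda(dm')\le\Delta_m(a)+c\quad\text{for all }a. \tag{6}$$

*Every such $\lambda$ has mass at most $G_{\max}$, so $G_{\theta,c}\le G_{\max}$. A maximizer with at most $K+1$ atoms can be chosen Borel in $m$. For $c>0$, a minimizer in (4) can also be chosen Borel in $m$.*

*(b) For $c>0$, $G_{\theta,c}(m)$ is continuous in $(\theta,m)$. The functions $\theta\mapsto G_\theta(m)$ are equicontinuous.*

*(c) As $c\downarrow0$, $G_{\theta,c}(\Pi)\downarrow G_\theta(\Pi)$ uniformly in $\theta$. If $\Pi$ is nondegenerate, then $\min_\theta G_\theta(\Pi)>0$.*

*Proof.* (a) Summing (6) over $a$ and using (5) bounds the mass. If $c=0$, the constraint at $a_m$ forces $\lambda$ to live on $\mathrm{Alt}(m)$, and we discard that arm. The remaining costs $k_a=\Delta_m(a)+c$ are positive.

Weak duality is immediate, and both values are zero if there are no alternatives. Otherwise let $\mathcal K$ be the convex hull of the vectors $(D_\theta(m,m';a)/\Delta_{m'}(a_m))_a$ over the alternatives. This set is compact. With $v$ ranging over the simplex, the minimax theorem gives

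$$\frac1{G_{\theta,c}(m)}=\max_v\min_{y\in\mathcal K}\sum_a\frac{v_ay_a}{k_a}=\min_{y\in\mathcal K}\max_a\frac{y_a}{k_a}.$$

By Carathéodory's theorem, the optimal $y$ is a convex combination, with weights $\beta_i$, of the vectors of at most $K+1$ models $m_i'$. Give $m_i'$ the mass $G_{\theta,c}(m)\beta_i/\Delta_{m_i'}(a_m)$. The resulting measure satisfies (6) and attains the value.

A continuous function on a closed subset of a product of compact metric spaces has a Borel optimizer in the second coordinate [4, Proposition 7.33]. This gives both selections.

(b) By uniform continuity, a small change of $(\theta,m)$ violates (6) by a uniformly small amount. For $c>0$, multiplying $\lambda$ by a factor close to one restores feasibility. For $c=0$ and fixed $m$, the constraint at $a_m$ does not depend on $\theta$, and the other right-hand sides are at least $\Delta_0$. The same rescaling applies.

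(c) Any weak limit of maximizers as $c\downarrow0$ is feasible for $c=0$. So the convergence holds pointwise. Dominated convergence and Dini's theorem give the first claim. For the second, $G_\theta(m)>0$ exactly when $\mathrm{Alt}(m)\ne\emptyset$, whatever $\theta$ is, and $G_\theta(\Pi)$ is continuous. □

**Lemma A.3.** *Let $P_n$ be the empirical law of $n$ independent samples from a law $P$ on $\mathbb R^d$. With probability at least $1-1/N$, every half-space $H$ satisfies*

$$P_n(H)\ge\frac{P(H)}2-\frac{2\log(4N(2n+1)^{d+1})}{n}.$$

*Proof.* Half-spaces have VC dimension $d+1$. The relative deviation inequality [3] therefore states that $\sup_H(P(H)-P_n(H))/\sqrt{P(H)}>t$ has probability at most $4(2n+1)^{d+1}e^{-nt^2/4}$. Now use $t\sqrt{P(H)}\le P(H)/2+t^2/2$. □

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.3 and Corollary 4.6

Both follow from a statement about general costs.

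**Proposition B.1.** *Let $\kappa:\mathcal M\times[K]\to\{0\}\cup[\Delta_0,1]$ be Borel. For $\theta\in[0,1]$, let $m\mapsto\lambda_m^\theta$ be a Borel family of measures on $\mathcal M$, each with at most $K+1$ atoms and mass at most $\lambda_{\max}$, such that*

$$\int D_\theta(m,m';a)\,\lambda_m^\theta(dm')\le\kappa(m,a)\quad\text{for all }m,a. \tag{7}$$

*Suppose that $\Gamma_\theta=\iint\Delta_{m'}(a_m)\,\lambda_m^\theta(dm')\,\Pi(dm)$ is continuous and positive on $[0,1]$. Fix $\eta\in(0,1/2)$ and an admissible sequence with $\varepsilon\le\Delta_0\min_\theta\Gamma_\theta/(4\lambda_{\max})$. Put $\bar R=(1-2\eta)\inf_\theta S_\theta\Gamma_\theta/\varepsilon$.*

*Then there are problems with $|\mathcal F|\le N$, and instances $f\in\mathcal F$ of profile $\Pi$, such that for all PAC policies with $\mathbb E_f[\tau]\le N^{o(1)}$, the event*

$$\mathcal E=\Big\{\sum_{t\le\tau}\kappa(f(X_t),A_t)\le\bar R\Big\}$$

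*satisfies $\mathbb P_f(\mathcal E)\to0$.*

*Proof.* **Construction.** Let $r=(1+\eta)\varepsilon$. In Step 4 we choose a finite set $\Theta\subset[0,1]$ and a finite set $\mathcal B$ of probability vectors on $\Theta$. Neither depends on the policy or on the term of the sequence.

For $\beta\in\mathcal B$, a *$\beta$-label* at $m$ is a random pair. It equals $(m',\theta)$ with sub-probability $r\beta_\theta\lambda_m^\theta(dm')/\Gamma_\theta$, in which case it is *active*. Otherwise it equals $(m,0)$. A label is active with probability at most $\Delta_0/2\le1/2$.

Let $N'=\lfloor(N-1)/|\mathcal B|\rfloor$. A context consists of $m\sim\Pi$ together with $N'$ $\beta$-labels for each $\beta\in\mathcal B$, all independent given $m$. Let $f$ return $m$, and let $g_{\beta,j}$ return the model in the $j$-th $\beta$-label. These maps form $\mathcal F$.

**Step 1: a rule is good for few alternatives.** Given $m$, the mean gap of arm $a_m$ under a label is at most $\Delta_0/2$, and that of every other arm is at least $\Delta_0/2$. So $a_m$ has the smallest mean gap. Averaged over $m$, this smallest mean gap equals $r$.

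For any rule $\pi$ and any $k$ distinct indices $j$, bounding the largest deviation by the square root of the summed variances gives

$$\frac1k\sum_j\Delta_{g_{\beta,j}}(\pi)\ge\mathbb E\min_a\frac1k\sum_j\Delta_{g_{\beta,j}(X)}(a)\ge r-\sqrt{\frac K{4k}}.$$

Hence fewer than $k_0=\lceil K/(\eta\varepsilon)^2\rceil=N^{o(1)}$ indices satisfy $\Delta_{g_{\beta,j}}(\pi)\le\varepsilon$.

**Step 2: removing adaptivity.** Fix $\beta$ and write $m_t=f(X_t)$. For a label $z=(m',\theta)$, let $\ell_t(z)=p_{m',A_t}(Y_t)/p_{m_t,A_t}(Y_t)$. For a label sequence, let $\ell=\prod_{t\le\tau}\ell_t(z_t)$.

Let $\ell^{(j)}$ be the value of $\ell$ on the sequence of $j$-th $\beta$-labels. It is the likelihood ratio of $g_{\beta,j}$ to $f$. The PAC property therefore gives

$$\mathbb E_f[\Phi_\beta]\le\delta,\qquad\text{where }\ \Phi_\beta=\frac1{N'}\sum_j\ell^{(j)}\,\mathbb 1\{\Delta_{g_{\beta,j}}(\hat\pi)>\varepsilon\}. \tag{8}$$

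Let $T_0=\lceil(1+\mathbb E_f[\tau])\log N\rceil=N^{o(1)}$, so that $\mathbb P_f(\tau>T_0)\to0$. Generate $T_0$ contexts in advance. Given $m_1,\dots,m_{T_0}$, the $N'$ label sequences are independent and identically distributed. Encode each of them by indicator variables in dimension $T_0((K+1)|\Theta|+1)$.

For *every* value of $\tau\le T_0$, of the actions and of the observations, $\log\ell$ is linear in this encoding. Each set $\{\ell>x\}$ is therefore a half-space.

Let $\mathbb P^\circ$ denote the law of a fresh sequence of $\beta$-labels at $m_1,m_2,\dots$, with the trajectory held fixed. By Lemma A.3 and Step 1, there is a deterministic $\psi=N^{-1+o(1)}$ such that, with probability $1-o(1)$, for all $x>0$,

$$\frac1{N'}\#\{j:\ell^{(j)}>x,\ \Delta_{g_{\beta,j}}(\hat\pi)>\varepsilon\}\ge\tfrac12\mathbb P^\circ(\ell>x)-\psi .$$

Integrating over $0<x<\delta/\psi$ gives $\Phi_\beta\ge\Psi_\beta/2-\delta$, where $\Psi_\beta=\mathbb E^\circ[\min(\ell,\delta/\psi)]$. By (8) and Markov's inequality,

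$$\max_{\beta\in\mathcal B}\Psi_\beta/\delta\ \text{ is bounded in }\mathbb P_f\text{-probability}. \tag{9}$$

**Step 3: tilting.** For $z=(m',\theta)$, put $W_t(z)=\ell_t(z)^\theta$. Let $Z_t=\mathbb E^\circ[W_t]$, which is at least $1/2$. After round $t$, draw an auxiliary label with density $W_t/Z_t$ relative to the $\beta$-label law. The policy does not see it. On these labels define

$$U=\sum_{t\le\tau}\log\frac{W_t}{Z_t},\qquad V=\sum_{t\le\tau}\log\frac{W_t}{Z_t\ell_t}.$$

A change of measure gives

$$\Psi_\beta=\mathbb E\big[\min\big(e^{-V},\,e^{-U}\delta/\psi\big)\,\big|\,\text{trajectory}\big]. \tag{10}$$

Condition on the past, $X_t$ and $A_t$, and write $(m_t,A_t)=(m,a)$. If $\kappa(m,a)=0$, both increments vanish by (7).

Otherwise write $Z_t=1+r\xi$. Assumption 4.1(a) bounds the expectations of $\ell_t^4$ and $\ell_t^{-3}$, and hence of $\xi^4$. Since $Z_t\ge1/2$, we have $1/Z_t=1+O(r|\xi|)$ and $\log Z_t=r\xi+O(r^2\xi^2)$. By Cauchy–Schwarz, the increments of $U$ and $V$ have second moments $O(r)$ and means

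$$r\sum_\theta\beta_\theta u_\theta(m,a)+O(r^2)\qquad\text{and}\qquad r\sum_\theta\beta_\theta v_\theta(m,a)+O(r^2).$$

Here, with $l=p_{m',a}/p_{m,a}$, $W=l^\theta$ and expectations under $P_{m,a}$,

$$u_\theta=\frac1{\Gamma_\theta}\int\mathbb E[W\log W-W+1]\,d\lambda_m^\theta,\qquad v_\theta=\frac1{\Gamma_\theta}\int\mathbb E[W\log(W/l)-W+l]\,d\lambda_m^\theta.$$

Both are nonnegative and uniformly bounded. Since $\log W=\theta\log l$ and $\mathbb E[l]=1$, (7) gives

$$(1-\theta)u_\theta+\theta v_\theta=\frac1{\Gamma_\theta}\int(1-\mathbb E[W])\,d\lambda_m^\theta\le\frac{\theta(1-\theta)\kappa(m,a)}{\Gamma_\theta}. \tag{11}$$

At most $\bar R/\Delta_0=O(S/\varepsilon)$ rounds have $\kappa>0$ while the accumulated cost is at most $\bar R$. Whether a round is of this kind is known before $Y_t$ is drawn. Over these rounds, the martingale parts of $U$ and $V$ have variance $O(S)$, and the $O(r^2)$ terms sum to $O(\varepsilon S)$.

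**Step 4: choosing the tilt.** We claim that there are a fixed $\eta'>0$ and a choice of $\beta\in\mathcal B$, depending on the trajectory, such that on $\mathcal E$, outside an event of probability $o(1)$,

$$U\le(1-\eta')\log N\qquad\text{and}\qquad V\le(1-\eta')L. \tag{12}$$

*Case $\log N=o(L)$.* Take $\Theta=\{0\}$. Then $U=0$, and each increment of $V$ has mean at most $r\kappa/\Gamma_0$, with no error term. The minimizer of $S_\theta$ tends to $0$, so $\bar R\le(1-2\eta+o(1))L\Gamma_0/\varepsilon$. Thus $V\le(1-\eta)L+o_{\mathbb P}(L)$.

*Case $L=o(\log N)$.* Admissibility gives $\varepsilon\to0$ and $\varepsilon S=o(L)$. Take $\Theta=\{1\}$. Then $u_1\le\kappa/\Gamma_1$ by (7), and $\bar R\le(1-2\eta+o(1))\Gamma_1\log N/\varepsilon$. Hence $U\le(1-\eta)\log N+o_{\mathbb P}(\log N)$. The increments of $V$ equal $-\log Z_t$, and here $\mathbb E[\xi]=0$. Their means and second moments are therefore $O(r^2)$, so $V=O_{\mathbb P}(\varepsilon S+\sqrt{\varepsilon S})=o_{\mathbb P}(L)$.

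*Case $L\asymp\log N$.* Again $\varepsilon\to0$. Put $U_\theta=r\sum_{t\le\tau}u_\theta(m_t,A_t)$, and define $V_\theta$ likewise. On $\mathcal E$ both lie in $[0,A_0S]$, for a constant $A_0$ independent of $\theta$. Since $r\bar R/\Gamma_\theta\le(1-\eta)S_\theta$, (11) gives, for a fixed $\eta'>0$ and all $\theta\in(0,1)$,

$$(1-\theta)(U_\theta-\log N)+\theta(V_\theta-L)\le-\eta\min(\log N,L)\le-4\eta'S.$$

Take $\Theta\subset(0,1)$ so that every point of $[0,1]$ is within $\eta'/(A_0+1)$ of $\Theta$. By the minimax theorem,

$$\min_\beta\max\Big\{\sum_\theta\beta_\theta U_\theta-\log N,\ \sum_\theta\beta_\theta V_\theta-L\Big\}=\max_{s\in[0,1]}\min_{\theta\in\Theta}\big[(1-s)(U_\theta-\log N)+s(V_\theta-L)\big]\le-3\eta'S.$$

Let $\mathcal B$ be an $(\eta'/A_0)$-net of the simplex in the $\ell_1$ norm. Some $\beta\in\mathcal B$ then achieves $-2\eta'S$. The remaining terms of $U$ and $V$ are $o_{\mathbb P}(S)$ for each of the finitely many $\beta$. This proves (12).

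**Conclusion.** By Markov's inequality, on $\mathcal E$ and outside an event of probability $o(1)$, (12) has conditional probability at least $1/2$ given the trajectory. Then (10) yields

$$\max_\beta\Psi_\beta/\delta\ge\tfrac12\min\big(e^{\eta'L},\,N^{\eta'-o(1)}\big)\to\infty.$$

By (9), $\mathbb P_f(\mathcal E)\to0$. □

*Proof of Theorem 4.3.* Assume $\eta<1$. Apply Proposition B.1 with $\eta/2$, the cost $\kappa(m,a)=\Delta_m(a)$, and the maximizers of Lemma A.2(a) for $c=0$. Then $\Gamma_\theta=G_\theta(\Pi)$, and we may take $\varepsilon_0=\Delta_0\min_\theta G_\theta(\Pi)/(4G_{\max})$. Finally, $\mathbb E_f[R_f(\tau)]\ge\bar R\,\mathbb P_f(\mathcal E^c)$. □

*Proof of Corollary 4.6.* For a pair $(E,a)$, let $\kappa(m,a')=\Delta_m(a)\mathbb 1\{m\in E,\ a'=a\}$. For $m\in E$, let $\lambda_m^\theta$ put mass $\sigma^2/(2\Delta_m(a))$ on the model obtained by raising arm $a$ to $\mu_*+\Delta_m(a)$. For $m\notin E$, let $\lambda_m^\theta=0$. Gaussian laws satisfy $D_\theta\le D_0$, so (7) holds, and $\Gamma_\theta=\Pi(E)\sigma^2/2$.

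Divide $N$ equally among these constructions and that of Theorem 4.3, and let the context carry all their labels. A PAC policy for the union is PAC for each part, with the other labels acting as internal randomness. Dividing $N$ by a constant does not affect the asymptotics. □

### B.2 Proof of Theorem 4.7

Let $\lambda_m$ be the maximizer of Lemma A.2(a) for $\theta=c=0$. Let $\mathcal F_0$ consist of all $g$ such that, in each stratum $x$, $g(x)$ is either $f(x)$ or an atom of $\lambda_{f(x)}$. Fix $\eta\in(0,1)$ and put $r=(1+\eta)(\varepsilon+\omega)/G_0(\Pi_f)$.

Fix a trajectory, and let $I(g)=\sum_{t\le\tau}D_0(f(X_t),g(X_t);A_t)$. Draw each $g(x)$ from the sub-probability $r\lambda_{f(x)}$, putting the remaining mass on $f(x)$. As in Step 1 above, the mean of $\Delta_g(\hat\pi)$ is at least $rG_0(\Pi_f)>\varepsilon+\omega$. By (6), the mean of $I(g)$ is at most $rR_f(\tau)$.

Now minimize the mean of $I(g)$ over all stratum-wise randomizations, subject to the same lower bound on the mean of $\Delta_g(\hat\pi)$. This is a linear program over a product of simplices with one extra constraint. Some optimum therefore randomizes in at most one stratum. Setting $g(x)=f(x)$ there does not increase $I$, and it lowers $\Delta_g(\hat\pi)$ by at most $\omega$. So on every trajectory, some $g\in\mathcal F_0$ has

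$$\Delta_g(\hat\pi)>\varepsilon\qquad\text{and}\qquad I(g)\le rR_f(\tau).$$

Let $\ell_g$ be the likelihood ratio of $g$ to $f$. Under $f$, the process $\log\ell_g+I(g)$ is a martingale. Its increments have bounded variance and vanish on pulls of the best arm. On $\mathcal E=\{R_f(\tau)\le(1-\eta)L/r\}$ there are $O(L)$ other pulls, so the martingale is $o_{\mathbb P}(L)$ there. A change of measure gives

$$\mathbb P_f(\mathcal E)\le o(1)+\sum_{g\in\mathcal F_0}\mathbb P_f\big(\Delta_g(\hat\pi)>\varepsilon,\ \ell_g\ge\delta^{1-\eta/2}\big)\le o(1)+|\mathcal F_0|\,\delta^{\eta/2}\to0.$$

Letting $\eta\downarrow0$ completes the proof. □

## C Proof of Correctness, Regret Bound and Sample Complexity

Let $\hat G_{\max}=G_{\max}+K+2$, so that $2c\le\hat G_\theta\le\hat G_{\max}$. Let $\bar n=G_{\max}/c+K$, which bounds $\sum_a(n_a(m)+c)$. Put $\alpha=c^2/(7\hat G_{\max})$.

By compactness and Lemma A.2(b), choose $\zeta\in(0,1)$ such that $12\bar n\sqrt{B\zeta}\le cd_0$ and such that $h^2(m,m')\le\zeta$ implies

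$$a_m=a_{m'},\qquad\max_a|\Delta_m(a)-\Delta_{m'}(a)|\le c/\bar n,\qquad\sup_\theta|G_{\theta,c}(m)-G_{\theta,c}(m')|\le c^2. \tag{13}$$

Finally, let $\gamma=\max\{\bar n,\,K/(\zeta c\alpha)\}$. For fixed $\theta$, define

$$M(f)=\frac{(1+2c)S'_\theta\,\hat G_\theta(\Pi_f)}{\varepsilon}+\Big(K+\frac{4\gamma}c\Big)\frac{\log N}{\zeta}.$$

### C.1 One Attempt

**Lemma C.1.** *Fix $\theta$ and any prior $w$.*

*(a) Under each $g\in\mathcal F$, the attempt accepts a rule with $\Delta_g(\hat\pi)>\varepsilon$ with probability at most $\delta/2$.*

*(b) If $f\sim w$, the attempt fails to accept with probability at most $2\alpha$.*

*(c) If $f\sim w$, the expected regret of the attempt is at most $\sum_fw(f)M(f)$.*

*Proof.* Let $\mathbb Q$ be the law of the attempt when $f\sim w$. Then $\ell_g=d\mathbb P_g/d\mathbb Q$. Let $e_t$ be the $t$-th summand of $J_g$, including the factor $\theta(1-\theta)$. It is predictable. Under $\mathbb Q$, the $t$-th factor of $\ell_g^\theta$ has conditional mean $1-e_t\le e^{-e_t}$. Hence

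$$\mathbb E_g\big[\ell_g^{\theta-1}e^{J_g}\big]=\mathbb E_{\mathbb Q}\big[\ell_g^\theta e^{J_g}\big]\le1. \tag{14}$$

Markov's inequality gives (a).

**Information bounds.** The mutual information between $f$ and the data is at most $\log N$. The chain rule and $\mathrm{KL}\ge h^2$ give

$$\sum_t\mathbb E\Big[\min_aq_t(a|X_t)\ d(\rho_t(X_t))\Big]\le\log N.$$

Let $\Xi=\sum_t\mathbb P_X(X\text{ is unsettled in round }t)$. We always have $q_t\ge c/\gamma$, and $q_t=1/K$ on unsettled contexts. Therefore

$$\mathbb E[\Xi]\le\frac{K\log N}\zeta,\qquad\sum_t\mathbb E[d(\rho_t(X_t))]\le\frac{\gamma\log N}c. \tag{15}$$

**Proof of (b).** On a settled context with leader $b$, every $m'\in\mathcal M$ satisfies

$$\Delta_{m'}(b)\le\gamma\sum_aq_t(a|x)D_\theta(\rho,m';a). \tag{16}$$

This is trivial if $a_{m'}=b$. Otherwise note that $\gamma q_t(a|x)\ge n_a(\hat m)+c$ for all $a$, and that $h^2(\hat m,\rho)\le\zeta$. By (4), (5) and Lemma A.1, the right side is at least $\Delta_{m'}(b)+cd_0-12\bar n\sqrt{B\zeta}\ge\Delta_{m'}(b)$.

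Averaging (16) over contexts and summing over rounds gives

$$T\Delta_g(\hat\pi)\le\Xi+\frac{\gamma J_g}{\theta(1-\theta)}.$$

By (15) and $S'_\theta\ge\log N$, we have $\Xi\le c\gamma S'_\theta$ except with probability $\alpha$. In that case every $g$ with $\Delta_g(\hat\pi)>\varepsilon$ has

$$J_g\ge\theta(1-\theta)S'_\theta=(1-\theta)\log(N/\alpha)+\theta\log(2/\delta).$$

If such a $g$ blocks acceptance, then $(1-\theta)\log\ell_g>J_g-\log(2/\delta)$. It follows that

$$\theta\log\ell_g+J_g>\frac{J_g-\theta\log(2/\delta)}{1-\theta}\ge\log(N/\alpha).$$

By (14), this has $\mathbb Q$-probability at most $\alpha/N$ for each $g$. A union bound gives (b).

**Proof of (c).** Unsettled rounds contribute at most $\mathbb E[\Xi]$. Consider a settled round with $m=f(X_t)$. If $h^2(m,\hat m)\le\zeta$, then by (13) the leader is optimal, and the expected regret of the round is at most

$$\frac{G_{\theta,c}(\hat m)+(K+1)c}{\gamma}\le\frac{\hat G_\theta(m)}\gamma.$$

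Otherwise the regret is at most $1\le h^2(m,\hat m)/\zeta$. Given the past and $X_t$, the model $m$ has law $\rho$, and the triangle inequality gives $\int h^2(m,\hat m)\,\rho(dm)\le4d(\rho)$. Sum over $t$, then use (15) and $T\le(1+2c)\gamma S'_\theta/\varepsilon$. □

### C.2 Choosing the Prior

**Lemma C.2.** *For each $\theta$ there is a finitely supported distribution over priors with the following property. Under every $f\in\mathcal F$, the expected regret $\mathrm{Reg}_f$ and the failure probability $\mathrm{Fail}_f$ of an attempt satisfy*

$$\mathrm{Fail}_f\le\tfrac12,\qquad\frac{\mathrm{Reg}_f}{1-\mathrm{Fail}_f}\le(1+c)M(f).$$

*Proof.* Let $M_+$ and $M_-$ be the largest and smallest values of $M$ on $\mathcal F$. Then $M_+/M_-\le\hat G_{\max}/c$. Associate with each prior $w$ the vector

$$y(w)=\big(\mathrm{Reg}_f+3M_+\mathrm{Fail}_f-M(f)\big)_{f\in\mathcal F}.$$

Lemma C.1 gives $\langle w,y(w)\rangle\le6\alpha M_+<cM_-$.

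The convex hull of these vectors meets the open orthant $(-\infty,cM_-)^{\mathcal F}$. Otherwise a separating hyperplane would give a prior $w$ with $\langle w,y\rangle\ge cM_-$ on the whole hull, which is false at $y(w)$.

Some finite mixture of priors therefore has $\mathrm{Reg}_f+3M_+\mathrm{Fail}_f\le(1+c)M(f)$ for all $f$. Since $(1+c)M(f)\le\frac32M_+$, both claims follow. □

### C.3 Proof of Theorem 5.1 and Corollary 5.2

**Correctness.** Given $\theta$, the attempts are independent and identically distributed. Each accepts with probability at least $1/2$, and accepts an incorrect rule with probability at most $\delta/2$. So the policy stops almost surely and errs with probability at most $\delta$.

**Regret.** By Wald's identity and Lemma C.2, the attempts have total expected regret at most $(1+c)M(f)$ given $\theta$. It remains to analyse the choice of $\theta$.

Markov's inequality for the square root of the likelihood ratio gives

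$$\mathbb P_f(\hat f=g)\le\exp\big(-t_0\,\mathbb E_Xh^2(f(X),g(X))/K\big).$$

Hence $\mathbb E_Xh^2(f(X),\hat f(X))\le\zeta\alpha$ except with probability $\alpha^2$. In that case (13) gives

$$\sup_\theta|\hat G_\theta(\Pi_{\hat f})-\hat G_\theta(\Pi_f)|\le c^2+\alpha\hat G_{\max}\le2c^2.$$

Since $\hat G_\theta\ge2c$, the chosen $\theta$ then minimizes $S'_\theta\hat G_\theta(\Pi_f)$ up to a factor $(1+c)^2$. In all cases it does so up to a factor $(\hat G_{\max}/c)^2$. The expected factor is therefore at most $(1+c)^2+c\le(1+c)^3$.

We have $(1+c)(1+2c)(1+c)^3\le(1+c)^6$, and Step 1 costs at most $t_0=O(\log N)$. This proves the regret bound, with $A\ge1/\alpha$.

**Sample complexity.** The chosen $\theta$ has $S'_\theta\le S'_{1/2}\hat G_{\max}/c$, and there are at most two attempts in expectation. Hence $\mathbb E_f[\tau]\le AS/\varepsilon$ for a suitable $A$. This proves Theorem 5.1.

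**The corollary.** Along an admissible sequence, let $c\to0$ so slowly that $\log A=o(\log N)$ and $A\log N=o(L/\varepsilon)$. By Lemma A.2(c), $\hat G_\theta(\Pi)/G_\theta(\Pi)\to1$ uniformly in $\theta$. Also $\mathcal C(\Pi)\ge L\min_\theta G_\theta(\Pi)/\varepsilon$, so the additive term is negligible. Admissibility gives $AS/\varepsilon=N^{o(1)}$.

For a fixed problem and fixed $\varepsilon$, let $c\to0$ so slowly that $A=o(L)$. Evaluate the bound at a fixed $\theta$, let $\delta\downarrow0$, and then let $\theta\downarrow0$. □

## D On the Characteristic $G_\theta$

*Proof of Proposition 4.4.* (a) Raising only arm $a$ to $\mu_*+s$ gives a model in $\mathrm{Alt}(m)$. Its constraint is $n_aD_\theta(\mu_a,\mu_*+s)\ge s$. Any $m'\in\mathrm{Alt}(m)$ has a best arm $a$ with mean $\mu_*+s$ for some $s\ge\Delta_0$, so its constraint follows from these. The program therefore separates over the arms.

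(b) Here $D_0=D_1=(\Delta_a+s)^2/(2\sigma^2)$. The ratio $s/D_0$ is largest at $s=\Delta_a$, where it equals $\sigma^2/(2\Delta_a)$. This $s$ is allowed because $\mu_*\le1/2$.

With $x=\theta(1-\theta)\le1/4$, we have $D_\theta=(1-e^{-xD_0})/x$. This lies between $D_0(1-D_0/8)$ and $D_0$. For $\sigma\ge1$ we have $D_0\le1/2$, which gives the last claim.

(c) We use the log-determinant barrier of [10]. Let $\bar x_a$ be the projection of the feature vector of arm $a$ orthogonally to that of $a_m$. Work in the span of these projections, which has dimension $d'\le d-1$. Put $\Sigma=\sum_{a\ne a_m}n_a\bar x_a\bar x_a^\top$, and maximize $\frac{\sigma^2}2\log\det\Sigma-\sum_an_a\Delta_m(a)$ over $n\ge0$.

At the optimum, $\frac{\sigma^2}2\|\bar x_a\|^2_{\Sigma^{-1}}\le\Delta_m(a)$, with equality when $n_a>0$. Thus $\sum_an_a\Delta_m(a)=d'\sigma^2/2$.

An alternative changes the parameter by a vector orthogonal to the feature vector of $a_m$. Let $v$ be the projection of this change on the span. For every arm $a$,

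$$\langle v,\bar x_a\rangle-\Delta_m(a)\le\frac{\|v\|_\Sigma^2}{2\sigma^2}+\frac{\sigma^2}2\|\bar x_a\|_{\Sigma^{-1}}^2-\Delta_m(a)\le\frac{\|v\|_\Sigma^2}{2\sigma^2}.$$

Maximizing over $a$ gives the constraint in (2). □

*Proof of Proposition 4.5.* **Upper bound.** Let $n$ solve (4). For large $\gamma$, take $q_a=(n_a+c)/\gamma$ for $a\ne a_m$, with the remaining mass on $a_m$.

If $a_{m'}\ne a_m$, then by (4) and (5) the DEC objective is at most $O(1/\gamma)-cd_0<0$. If $a_{m'}=a_m$, then by Lemma A.1 it is at most

$$\frac1\gamma\sum_a(n_a+c)\Delta_{m'}(a)-2c\,h^2(m,m').$$

This is positive only if $h^2(m,m')=O(1/\gamma)$. Continuity of the gaps gives $\limsup_\gamma\gamma\,\mathrm{dec}_\gamma^\theta(m)\le G_{\theta,c}(m)+Kc$. Now let $c\downarrow0$.

**Lower bound.** Let $q$ attain $v=\mathrm{dec}_\gamma^\theta(m)$. Taking $m'=m$ gives $\sum_aq_a\Delta_m(a)\le v$, so $q_{a_m}\ge1-v/\Delta_0$. Together with the upper bound, it also shows that $v\to0$. For $m'\in\mathrm{Alt}(m)$,

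$$\gamma\sum_aq_aD_\theta(m,m';a)\ge q_{a_m}\Delta_{m'}(a_m)-v\ge(1-2v/\Delta_0)\,\Delta_{m'}(a_m).$$

Thus $\gamma q/(1-2v/\Delta_0)$ is feasible in (2), and $G_\theta(m)\le\gamma v/(1-2v/\Delta_0)$. Letting $\gamma\to\infty$ completes the proof. □
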